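\documentclass[reprint,amsfonts,amssymb,amsmath,nofootinbib,pra,twocolumn]{revtex4-2}
\usepackage{amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\FC}{\mathcal{F}}
\newcommand{\bv}{\bm{\beta}}
\newcommand{\Ks}{\mathsf{K}}
\newcommand{\ve}{\varepsilon}
\newcommand{\teff}{t_{\rm eff}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{One qubit per octave: when quantum extreme learning machines have classical surrogates}
\author{Claude}
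\date{Autonomous unpublished manuscript}

\begin{abstract}
A Quantum Extreme Learning Machine (QELM) can offer an advantage only if its prediction is both visible above shot noise and out of reach of classical surrogates. We determine when these two properties can coexist for single-qubit rotation encodings of a uniformly distributed input. The results apply to any list of $n$ integer frequencies after a random relative perturbation of order $1/n$. The answer is governed by an explicit quantity, the deficit, which counts frequency octaves in excess of the qubits that cover them. Up to quasi-polynomial factors and polynomial changes in accuracy, the optimal surrogate size over all reservoirs is $2^t$, where $t$ is the last octave at which the deficit is logarithmic. Polynomial-size reservoirs reach every octave before the deficit first becomes large. If learning with errors is hard, efficiently designed reservoirs cannot cross a long stretch whose density is bounded away from one qubit per octave from below, even when inefficient ones can. Exponential encodings therefore have a sharp threshold at base two. Above it, including the standard base three, every reservoir has a quasi-polynomial surrogate. At or below it, there are efficient, unconcentrated QELMs that are classically hard if the discrete logarithm is.
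\end{abstract}

\maketitle

\section{Introduction}

Extreme learning machines pass their input through a fixed nonlinear layer and train only a linear readout~\cite{elm}. In a Quantum Extreme Learning Machine (QELM), the fixed layer consists of a data encoding, a quantum reservoir and a measurement. Training is easy by construction, so the usefulness of the model depends on which functions this layer can supply.

Xiong \emph{et al.}~\cite{xiong} identified two obstacles. The prediction is a Fourier series in the input~\cite{schuld}, and it has a classical surrogate whenever a few modes dominate~\cite{schreiber,landman,sweke}. They therefore proposed to combine an exponential encoding~\cite{shin}, whose $3^n$ frequencies are the most that $n$ single-qubit rotations allow, with a reservoir that spreads the weight over these frequencies. However, the random reservoirs that do this also make the prediction exponentially concentrated. They suspected a trade-off between the two effects, and asked whether it leaves room for an advantage. Their positive example runs Shor's algorithm inside the encoding, following Ref.~\cite{liu}, and so leaves the question open for the rotation encodings that they analyse.

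Later work has clarified parts of this question. The variances of Fourier coefficients are understood for random circuits~\cite{mhiri}, and the largest possible coefficients are known for the Pauli encoding~\cite{sulimov}. Sufficient conditions for dequantization are available in terms of the spectrum of the optimal quantum model, which is usually unknown~\cite{sweke,sahebi}. Thabet \emph{et al.}~\cite{thabet} describe functions of a continuous input that avoid both obstacles, and ask for circuits that realize such functions. Arbitrary quantum channels have low-degree surrogates when their input qubits are statistically independent~\cite{hcp,chen}. In a QELM with a scalar input, by contrast, all qubits are functions of the same number, and we will see that this can change the answer completely.

In this work we answer the question for generic single-qubit rotation encodings, at any prescribed frequency scales. What matters is how the qubits are distributed over the \emph{octaves} of frequency. We summarize this distribution by a running deficit, which rises by one for each octave and falls by one for each qubit. Our three main results are as follows.
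\begin{enumerate}
\item Let $t$ be the last octave with logarithmic deficit. One explicit set of $2^t n^{\OC(\log n)}$ Fourier modes approximates the predictions of \emph{all} reservoirs, with any number of hidden qubits (Theorem~\ref{thm:sur}).
\item This is optimal. A reservoir can reach any octave with a signal set by the deficit there, and with a circuit size set by the largest deficit on the way (Theorem~\ref{thm:read}). This yields lower bounds against surrogates of any form.
\item If learning with errors (LWE) is hard, a sparse stretch of octaves stops every efficiently designed reservoir, however many qubits lie above it (Theorem~\ref{thm:lwe}). Here a cryptographic assumption implies dequantization.
\end{enumerate}
Table~\ref{tab} lists some consequences. The suspected trade-off holds for the encoding recommended in Ref.~\cite{xiong}, and it fails for encodings with far fewer frequencies.

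The closest earlier result comes from another field. Qubits with random frequencies of a single scale are dihedral coset states. Bacon, Childs and van Dam~\cite{bcd} proved that recovering the hidden shift from them, or its last bit, has a threshold at one qubit per bit. Their bounds concern a target that is fixed before the frequencies are drawn. A surrogate theorem must control all predictions at once, including those tailored to the frequencies. Establishing this, across arbitrarily many scales, is our main technical task.

\begin{table*}
\begin{tabular}{|l|c|c|}
\hline
Encoding & Arbitrary reservoirs & Efficiently designed reservoirs\\ \hline
Pauli, $\beta_k=1$ & $\OC(n)$~\cite{xiong} & $\OC(n)$~\cite{xiong}\\
Exponential, base $1<b\le2$ & $2^{\Theta(n)}$ & $2^{\Theta(n)}$\\
Exponential, base $b>2$ & quasi-polynomial & quasi-polynomial\\
Random $m$-bit frequencies, $m\ge(1+\xi)n$ & quasi-polynomial & quasi-polynomial\\
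Random $m$-bit frequencies, $n^{\xi}\le m\le n$ & $2^{m\pm\OC(\log n)}$ & quasi-polynomial, assuming LWE\\ \hline
\end{tabular}
\caption{\textbf{Summary for standard encodings.} Each entry is the number of Fourier modes needed to approximate the predictions to a small inverse-polynomial accuracy. The exponential encodings are perturbed as in Sec.~\ref{sec:enc}, and $\xi>0$ is a constant.}
\label{tab}
\end{table*}

\section{Background}

We use the framework of Ref.~\cite{xiong} with $n\ge2$ accessible qubits. The input $x$ is uniform on the circle $[0,2\pi)$, and functions of $x$ carry the norm $\|f\|^2=\E_x|f(x)|^2$. Logarithms are to base two, and quasi-polynomial means $2^{\polylog n}$. The model has three components.
\begin{enumerate}
\item \textbf{Encoding:} Qubit $k$ starts in $\ket{+}$ and is rotated about the $z$ axis by the angle $\beta_kx$, where $\beta_k\in\Z$. Up to a phase, this prepares
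\begin{equation}
\ket{\psi(x)}=2^{-n/2}\sum_{b\in\{0,1\}^n}e^{i(\bv\cdot b)x}\ket{b}.
\end{equation}
\item \textbf{Reservoir:} An input-independent unitary $U_R$ acts on these qubits and on any number of hidden qubits.
\item \textbf{Readout:} Observables $O_1,\dots,O_M$ of norm at most one are measured, and their means are combined with weights $\bm\eta$.
\end{enumerate}
In the Heisenberg picture the prediction is
\begin{equation}\label{eq:f}
f(x)=\bra{\psi(x)}O\ket{\psi(x)},\qquad\|O\|_\infty\le\|\bm\eta\|_1 .
\end{equation}
We normalize $\|\bm\eta\|_1\le1$, so that $N$ shots give an accuracy of order $N^{-1/2}$. A polynomial shot budget then corresponds to an accuracy $\ve=1/\poly(n)$. We write $\FC_{\bv}$ for the set of all functions~\eqref{eq:f} with $O$ Hermitian and $\|O\|_\infty\le1$. This set also contains the output of any variational circuit placed after the encoding.

For lower bounds we use a notion of size that does not presuppose a Fourier representation.

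\begin{definition}[Surrogate size]
$S_{\bv}(\ve)$ is the logarithm of the least number of functions such that every $f\in\FC_{\bv}$ is within distance $\ve$ of one of them.
\end{definition}

Thus $S_{\bv}(\ve)$ is the number of bits needed to store a surrogate, whether it is a Fourier series, a neural network or a tensor network. The family of surrogates may depend on $\bv$.

\section{Fourier analysis of arbitrary reservoirs}

\subsection{General analysis}

For $z$ with entries in $\{-1,0,1\}$, let $|z|$ be the number of non-zero entries. The starting point is the following variant of the low-degree estimate of Refs.~\cite{hcp,chen}.

\begin{lemma}[Weighted Parseval bound]\label{lem:par}
Split the qubits into a lower and an upper group. Put the lower group in any state $\ket\phi$, and upper qubit $k$ in $(\ket0+e^{i\theta_k}\ket1)/\sqrt2$. The mean of any operator $O$ with $\|O\|_\infty\le1$ has the form $\sum_za_ze^{i z\cdot\theta}$. Here $a_z=\bra\phi O_z\ket\phi$, the operators $O_z$ depend only on $O$ and have norm at most one, and
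\begin{equation}\label{eq:par}
\sum_z2^{|z|}|a_z|^2\le1 .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:sur}. In a QELM we have $\theta_k=\beta_kx$, so the term $z$ contributes to the frequency $\bv\cdot z$. For the exponential encoding of Refs.~\cite{shin,xiong}, these frequencies are all distinct.

\begin{corollary}[Trade-off in base three]\label{cor:three}
Let $\beta_k=3^{k-1}$. Every $f\in\FC_{\bv}$ is within $2^{-w/2}$ of its truncation to the at most $(2n+1)^w$ frequencies $\bv\cdot z$ with $|z|\le w$. In particular, if no Fourier mode carries more than a fraction $2^{-\Omega(n)}$ of $\Var_xf$, then $\Var_xf\le2^{-\Omega(n)}$.
\end{corollary}

For other encodings, exponentially many $z$ may share a frequency, and their coefficients may add constructively. We now determine when a reservoir can exploit this.

\subsection{Encoding strategies and their deficit}\label{sec:enc}

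\begin{definition}[Generic encoding]\label{def:gen}
Fix integers $0=m_0\le m_1\le\dots\le m_n$. For each $k\ge1$, fix a set $I_k$ of $2^{m_k}$ consecutive integers of absolute value at most $n2^{m_k}$. A generic encoding draws the $\beta_k$ independently and uniformly from the sets $I_k$. We call $m_k$ the octave of qubit $k$.
\end{definition}

Any list of integer frequencies $\beta^0_k$, sorted by magnitude, gives a generic encoding. Take $m_k=\max\{0,\lceil\log(2|\beta_k^0|/n)\rceil\}$ and let $I_k$ start at $\beta_k^0$. Each frequency then changes by a relative amount of at most $4/n$. Throughout, the reservoir is chosen \emph{after} $\bv$ has been drawn and may depend on it.

\begin{definition}[Deficit]
Set $d_0=0$ and
\begin{equation}\label{eq:def}
d_k=\max\{0,\;d_{k-1}+(m_k-m_{k-1})-1\}.
\end{equation}
Equivalently, $d_k=\max_{0\le j\le k}[(m_k-m_j)-(k-j)]$. For a tolerance $L\ge0$, define
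\begin{align}
t_\infty(L)&=\max\{m_k: d_k\le L\},\\
\teff(L)&=\max\{m_k: d_j\le L\text{ for all }j\le k\}.
\end{align}
\end{definition}

Each new octave is sensitive to one more binary digit of $x$, while each qubit can carry one bit. The deficit counts the digits that the qubits have not yet paid for.

\subsection{Classical surrogates}

Define the frequency set
\begin{equation}
\Omega(t,w)=\{\nu+\bv\cdot z:\ \nu\in\Z,\ |\nu|\le n^22^t,\ |z|\le w\},
\end{equation}
where $z\in\{-1,0,1\}^n$. It has at most $3n^22^t(2n+1)^w$ elements and can be listed from $\bv$ alone.

\begin{theorem}[Surrogates for all reservoirs]\label{thm:sur}
There is an absolute constant $C$ with the following property. Let $0<\ve\le1/2$ and $L=C\log(n/\ve)$. With probability at least $1-\ve/n$ over a generic encoding, every $f\in\FC_{\bv}$ is within $\ve$ of its Fourier truncation to $\Omega(t_\infty(L),L)$.
\end{theorem}

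The proof is in Appendix~\ref{app:sur}. It reduces the claim to locating the large Fourier coefficients of the Riesz product $\prod_k(1+\cos\beta_kx)$. We first show that their number grows by at most about $2^{0.45}$ per qubit. Because $0.45<1/2$, the next frequency is unlikely to be a difference of two of them. This forces every large coefficient to come from a single $z$ of low weight.

Theorem~\ref{thm:sur} also dequantizes training, without access to a quantum device. Suppose the labels lie in $[-1,1]$ and have conditional mean $y(x)$. Let $\Pi$ be the projection onto the modes in $\Omega=\Omega(t_\infty(L),L)$. Estimating these Fourier coefficients by averages over $D$ examples gives a function $h$ with $\E\|h-\Pi y\|^2\le|\Omega|/D$. Since $\|\Pi y-y\|\le\|\Pi f-y\|$ for every $f$, we obtain
\begin{equation}
\E\|h-y\|\le\inf_{f\in\FC_{\bv}}\|f-y\|+\ve+\sqrt{|\Omega|/D}.
\end{equation}
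To compete with unnormalized readouts, divide $\ve$ by $\|\bm\eta\|_1$.

\subsection{Optimality and quantum advantage}

\begin{theorem}[Cost of reaching an octave]\label{thm:read}
Fix $k$. With probability at least $1-1/n$ over a generic encoding, there is a circuit with the following properties. For every $x$, it maps one copy of $\ket{\psi(x)}$ to the first $m_k$ binary digits of $x/2\pi$ with probability at least
\begin{equation}
p_k=2^{-d_k}/(2^{12}n^6).
\end{equation}
Its size, and the time needed to construct it from $\bv$, are at most $\poly(n,m_k)\,2^{\max_{j\le k}d_j}$.
\end{theorem}

The circuit uses the relation between coset states and subset sums from Refs.~\cite{regev04,bcd}. The new point is that the deficit controls the cost of solving the subset-sum problem. The reservoir can go on to evaluate any function of the digits, which gives a converse to Theorem~\ref{thm:sur}.

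\begin{corollary}[Optimal surrogate size]\label{cor:size}
Let $L_+=C\log(2n/\ve)$ and $L_-=\log(1/\ve)-6\log n-14$, and suppose that $L_-\ge0$. With probability at least $1-2/n$,
\begin{equation}
\frac{\ve^2}{2}2^{t_\infty(L_-)}-\log\frac1\ve\le S_{\bv}(\ve)\le2^{t_\infty(L_+)}n^{\OC(L_+)}.
\end{equation}
\end{corollary}

Once $\ve$ is below a fixed inverse polynomial, both $L_-$ and $L_+$ are $\Theta(\log(1/\ve))$. The bounds then agree up to a polynomial change of $\ve$ and a factor $n^{\OC(\log(1/\ve))}$. In this sense Fourier truncation is optimal among all surrogates.

\begin{corollary}[Advantage without concentration]\label{cor:adv}
Let $m=\teff(L)$ with $L=\OC(\log n)$. There are $\ve=1/\poly(n)$ and, with probability at least $1-1/n$, a family of polynomial-size reservoirs with one observable each, such that:
\begin{enumerate}
\item[(i)] Any linear space that approximates all their predictions to within $\ve$ has dimension at least $\ve^22^m$.
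\item[(ii)] Suppose that $m\ge n^{\Omega(1)}$, and that discrete logarithms modulo some sequence of $m$-bit primes are hard for polynomial-size classical circuits. Then one of the predictions has variance $\Omega(\ve^2)$ and is not within $\ve$ of any function computed by such circuits.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:read} and both corollaries are proved in Appendix~\ref{app:read}. The hard function in (ii) is cryptographic, as in Refs.~\cite{liu,xiong}, but the encoding is now one layer of rotations of a continuous input. For the unperturbed frequencies $\beta_k=2^{k-1}$, ordinary phase estimation returns the nearest $n$-bit value with probability at least $4/\pi^2$~\cite{cleve}. The same argument then works with constant $\ve$.

\section{Limits of efficiently designed reservoirs}

\subsection{Definitions}

If the deficit becomes large and later returns to zero, then $\teff$ is smaller than $t_\infty$. Theorem~\ref{thm:read} still reaches the higher octaves, but with a circuit of superpolynomial size. We now show that such a cost is unavoidable.

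\begin{definition}[Efficient designer]
An efficient designer is a family of quantum circuits of quasi-polynomial size. It receives $\bv$ and outputs the description of a circuit that acts on $\ket{\psi(x)}$ and returns a number in $[-1,1]$. The prediction $f(x)$ is the mean of this number.
\end{definition}

The designer may hold a training set and may run the QELM. The definition thus includes linear regression, searches over reservoirs and variational training.

\begin{assumption}[Hardness of LWE]\label{ass}
Let $p\le2^{\polylog\kappa}$ be prime, and let $\alpha\in(0,1)$ satisfy $\alpha p>2\sqrt\kappa$. For a uniform secret $u\in\Z_p^\kappa$, consider samples $(b,\;b\cdot u/p+e\bmod1)$, where $b\in\Z_p^\kappa$ is uniform and $e$ is a centred Gaussian of variance $\alpha^2/2\pi$. For all large $\kappa$, quantum circuits of size $2^{\polylog\kappa}$ cannot distinguish these from uniform samples with advantage $2^{-\polylog\kappa}$.
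\end{assumption}

This is a standard assumption, supported by Regev's reduction from worst-case lattice problems~\cite{regev09}. LWE is closely related to coset problems~\cite{bksw}. The recent quasi-polynomial algorithms for some of those problems do not yield an attack on it~\cite{gupte}.

\subsection{Bottleneck-induced dequantization}

\begin{theorem}[Bottlenecks cannot be crossed]\label{thm:lwe}
Fix $\xi,\lambda\in(0,1)$. Consider generic encodings with $m_n\le\poly(n)$, and let $1/\ve\ge2$ be at most quasi-polynomial. Suppose that there are integers $0\le t_1<t_2$ with $t_2-t_1\ge n^\xi$ and
\begin{equation}\label{eq:bottle}
\#\{k:t_1<m_k\le t_2\}\le(1-\lambda)(t_2-t_1).
\end{equation}
Under Assumption~\ref{ass}, the following holds for some $L=\OC(\log^2(n/\ve))$, every efficient designer and all large $n$. With probability at least $1-1/n$, the prediction is within $\ve$ of its truncation to $\Omega(t_0,L)$, where
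\begin{equation}
t_0=\max\{m_k:m_k\le t_2,\ d_k\le L\}.
\end{equation}
\end{theorem}

The qubits above the bottleneck therefore add only a quasi-polynomial factor to the surrogate. The threshold in Eq.~\eqref{eq:bottle} is sharp, since one qubit in every octave keeps the deficit at zero and Theorem~\ref{thm:read} applies.

The proof is in Appendix~\ref{app:lwe}. The truncation error of an efficient reservoir can be estimated efficiently, so it cannot change when the frequencies are replaced by pseudorandom ones. We choose these using the lossy matrices of Ref.~\cite{gkpv} and a digit expansion similar to that of Ref.~\cite{blprs}. The squared error involves two copies of the qubits in the bottleneck, so treating those qubits as leaked information would miss the sharp threshold. We use a second Riesz-product estimate instead.

\subsection{Examples}

\paragraph*{Exponential encodings.}
Let $\beta_k^0=\lceil b^{k-1}\rceil$. If $1<b\le2$, then $d_k=\OC(1)$ for all $k$, and $\teff(\OC(1))=n\log b-\OC(\log n)$. If $b>2$, then $d_k\ge k(\log b-1)-\OC(\log n)$, and $t_\infty(L)=\OC(L+\log n)$.

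\paragraph*{Random input weights.}
Draw the $\beta_k$ independently from $\{1,\dots,2^m\}$, in the spirit of a classical extreme learning machine. Then $d_k=\max\{0,m-k\}$ for $k\ge1$. Hence $t_\infty(L)=m$ if $m\le n+L$, and $t_\infty(L)=0$ otherwise. The octaves below $m$ are empty, so for $n^{\Omega(1)}\le m\le\poly(n)$ Theorem~\ref{thm:lwe} applies with $t_0=0$.

\paragraph*{General profiles.}
Let $m_k=n\mu(k/n)+\OC(\log n)$. Here $\mu$ is non-decreasing, left-continuous and piecewise linear, with $\mu(0)=0$ and no slope equal to one. Jumps are allowed. Let $[0,u_1]$ be the longest initial interval on which $\mu(u)-u$ decreases, and let $u_2$ be its last global minimizer. If $u_1<1$, a bottleneck of width $\Theta(n)$ follows $u_1$. At a small inverse-polynomial accuracy, the number of modes needed is therefore $2^{n\mu(u_2)+o(n)}$ for arbitrary reservoirs. Under Assumption~\ref{ass} it is $2^{n\mu(u_1)+o(n)}$ for efficiently designed ones.

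\section{Discussion}

For generic rotation encodings, the conflict between classical surrogates and concentration is settled by the encoding. Enlarging the Fourier spectrum helps until the frequencies are spaced one octave apart. Spacing them by a larger constant ratio creates more modes, but no reservoir can make more than quasi-polynomially many of them visible, and hidden qubits do not change this. Among exponential encodings, base two is thus the one that makes the most modes usable.

The unconditional results extend to inputs of fixed dimension $d_x$, with one register for each coordinate. Fixing the other coordinates only changes $O$, so Theorem~\ref{thm:sur} applies to each coordinate and gives a product of frequency sets with error $\ve\sqrt{d_x}$. The circuits of Theorem~\ref{thm:read} run in parallel. The exponents of the registers therefore add. The upper bounds also hold for any input density bounded by a polynomial, after rescaling $\ve$.

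Several cases remain open. We have not treated entangled initial states, encodings interleaved with the reservoir, or highly singular input distributions. For efficient reservoirs, Theorems~\ref{thm:read} and~\ref{thm:lwe} do not cover every profile. They leave out deficits that become large only over short stretches of octaves, or at a vanishing rate per octave. Finally, whether a natural many-body reservoir exploits the room available at base two on a task of practical interest is a separate question.

\clearpage
\onecolumngrid
\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Surrogates for arbitrary reservoirs}\label{app:sur}

In this appendix, $\int$ denotes integration over $[-\pi,\pi]$ with respect to $dx/2\pi$.

\subsection{Proofs of Lemma~\ref{lem:par} and Corollary~\ref{cor:three}}

Let the upper group have $N$ qubits, and let $O_{bb'}$ be the blocks of $O$ in their computational basis. Expanding the upper state gives $O_z=2^{-N}\sum_{b'-b=z}O_{bb'}$. The sum has $2^{N-|z|}$ terms, so $\|O_z\|_\infty\le1$. The matrix $\widetilde O$ with entries $\bra\phi O_{bb'}\ket\phi$ is a contraction. By Cauchy--Schwarz,
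\begin{equation}
\sum_z2^{|z|}|a_z|^2\le\sum_z2^{-N}\sum_{b'-b=z}|\widetilde O_{bb'}|^2=2^{-N}\Tr[\widetilde O^\dagger\widetilde O]\le1 .
\end{equation}
This proves Lemma~\ref{lem:par}.

For Corollary~\ref{cor:three}, take the lower group to be empty. Balanced ternary expansions are unique, so the $a_z$ are the Fourier coefficients of $f$, and those with $|z|>w$ have total weight at most $2^{-w}$. Now suppose that each non-constant mode carries at most a fraction $2^{-cn}$ of the variance. Choose $c'>0$ such that, for large $n$, at most $2^{cn-1}$ vectors have $|z|\le c'n$. Then $\Var f\le\frac12\Var f+2^{-c'n}$. \hfill$\square$

\subsection{Moments of a Riesz factor}

\begin{lemma}[Fractional moment]\label{lem:mom}
There are absolute constants $\sigma,x_0\in(0,1)$ and $T_0\ge\pi$ with the following property. Call qubit $k$ \emph{frozen} at $x\in[-\pi,\pi]$ if $2^{m_k}|x|<T_0n$. If it is not frozen, then $\E(1+\cos\beta_kx)\le1+1/n$. If moreover $|x|\le x_0$, then
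\begin{equation}
\E(1+\cos\beta_kx)^{1+\sigma}\le2^{0.45\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Summing a geometric series gives $|\E e^{i\beta_kx}|\le\pi/(2^{m_k}|x|)$, which proves the first claim.

Let $\varphi(\sigma)$ be the mean of $(1+\cos\theta)^{1+\sigma}$ over a period. Then $\varphi(0)=1$. The Fourier series $\ln(1+\cos\theta)=-\ln2+2\sum_{l\ge1}(-1)^{l+1}\cos(l\theta)/l$ gives
\begin{equation}
\varphi'(0)=1-\ln2<0.307<0.45\ln2 .
\end{equation}
We may therefore fix $\sigma$ with $\varphi(\sigma)<2^{0.45\sigma}$. The expectation in the lemma is a Riemann sum of a periodic Lipschitz function, with step $|x|$, over an interval of length $2^{m_k}|x|$. It differs from $\varphi(\sigma)$ by $\OC(|x|+2^{-m_k}/|x|)$. It suffices to take $x_0$ small and $T_0$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sur}}

The proof does not use that $O$ is Hermitian, and it uses $n$ only as an upper bound on the number of qubits. Both facts will be needed in Appendix~\ref{app:lwe}.

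Put $\Gamma=\lceil n/\ve\rceil\ge4$ and $\delta=\Gamma^{-4}\le\ve^2/(12n)$. Let $A$ be a large absolute integer, fixed in Step 3. We take $C$ large enough that $L\ge(2A+1)\log\Gamma$. Let $j_0$ minimize $m_j-j$ over $0\le j\le n$. Then
\begin{equation}\label{eq:dk}
d_k=(m_k-m_{j_0})-(k-j_0)\qquad\text{for }k\ge j_0 .
\end{equation}
Let $j_1\ge j_0$ be the last index with $d_{j_1}\le L$, and write $t=m_{j_1}=t_\infty(L)$.

\medskip
\emph{Step 1: reduction to a Riesz product.}
Let $R=\Gamma^A2^{m_{j_0}}$ and $\Delta(\nu)=\max\{0,1-|\nu|/R\}$. Apply Lemma~\ref{lem:par} with the first $j_0$ qubits as the lower group. This gives $f(x)=\sum_za_z(x)e^{i(\bv\cdot z)x}$, where $z$ is indexed by $j_0<k\le n$. Each $a_z$ is a trigonometric polynomial of degree at most $n^22^{m_{j_0}}\le R/2$, so $\Delta\ge1/2$ on its spectrum. For any set $Z$ of vectors, Cauchy--Schwarz gives
\begin{equation}
\Big|\sum_{z\in Z}\widehat a_z(\omega-\bv\cdot z)\Big|^2\le\Big(2\sum_{z\in Z}2^{-|z|}\Delta(\omega-\bv\cdot z)\Big)\sum_z2^{|z|}|\widehat a_z(\omega-\bv\cdot z)|^2 .
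\end{equation}
Summing over $\omega\in\Z$ and using Eq.~\eqref{eq:par}, we obtain
\begin{equation}\label{eq:red}
\Big\|\sum_{z\in Z}a_z(x)e^{i(\bv\cdot z)x}\Big\|^2\le2\max_\omega\sum_{z\in Z}2^{-|z|}\Delta(\omega-\bv\cdot z).
\end{equation}
The right-hand side does not depend on the reservoir.

The Fej\'er kernel $F(x)=\sum_\nu\Delta(\nu)e^{i\nu x}$ satisfies $\int F=1$ and $0\le F(x)\le\min\{R,\pi^2/(Rx^2)\}$. For $j\ge j_0$, define a non-negative function and its Fourier coefficients by
\begin{equation}
K_j(x)=F(x)\prod_{j_0<k\le j}(1+\cos\beta_kx),\qquad
r_j(\omega)=\widehat K_j(\omega)=\sum_{z_{j_0+1},\dots,z_j}2^{-|z|}\Delta(\omega-\bv\cdot z).
\end{equation}
We have $0\le r_j(\omega)\le\int K_j$ and
\begin{equation}\label{eq:rec}
r_{j+1}(\omega)=r_j(\omega)+\tfrac12r_j(\omega-\beta_{j+1})+\tfrac12r_j(\omega+\beta_{j+1}).
\end{equation}

\medskip
\emph{Step 2: the mass of $K_j$.}
The qubits frozen at $x$ form an initial segment that does not depend on $\bv$. For $k>j_0$, let $X_k$ be the set of $x$ whose last frozen qubit is $k$. It has measure at most $T_0n2^{-m_k}$. We bound each frozen factor by two and apply Lemma~\ref{lem:mom} to the others. This gives $\E K_j\le e2^{k-j_0}F$ on $X_k$, and $\E K_j\le eF$ outside all the $X_k$. By Eq.~\eqref{eq:dk},
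\begin{equation}\label{eq:mass}
\E\int_{X_k}K_j\le eT_0n\Gamma^A2^{-d_k},\qquad\text{and hence}\qquad\E\int K_j=\OC(\Gamma^{A+2}).
\end{equation}
If $x\in X_k$ and $|x|>x_0$, then $2^{k-j_0}\le2^{m_k}<T_0n/x_0$. So the region $|x|>x_0$ has expected mass $\OC(n/R)$. Let $Y$ be the union of this region and the sets $X_k$ with $k>j_1$. These $k$ have $d_k>L$, and therefore
\begin{equation}\label{eq:Y}
\E\int_YK_j=\OC(\Gamma^{1-A}+\Gamma^{A+2}2^{-L})=\OC(\Gamma^{1-A}).
\end{equation}

\medskip
\emph{Step 3: removing the peaks.}
For $j\ge j_1$, write $K_j=K_{j_1}G_j$, where $G_j=\prod_{j_1<k\le j}(1+\cos\beta_kx)$. Set
\begin{equation}
\Lambda_j=\Gamma^{(2A+1)/\sigma}\,2^{0.45(j-j_1)},\qquad G_j'=G_j\,\mathbf 1[x\notin Y,\ G_j\le\Lambda_j].
\end{equation}
If $x\notin Y$, then $|x|\le x_0$ and no qubit above $j_1$ is frozen. Lemma~\ref{lem:mom} then gives
\begin{equation}
\E\big[G_j\mathbf 1[G_j>\Lambda_j]\big]\le\Lambda_j^{-\sigma}\,\E G_j^{1+\sigma}\le\Gamma^{-2A-1}.
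\end{equation}
Since $G_j$ is independent of $K_{j_1}$, Eqs.~\eqref{eq:mass} and~\eqref{eq:Y} imply $\E\int K_{j_1}(G_j-G_j')=\OC(\Gamma^{1-A})$.

Let $\mathcal E_j$ be the event that
\begin{equation}
\int K_{j_1}\le\Gamma^{2A},\qquad\int K_j\le\Gamma^{2A},\qquad\int K_{j_1}(G_j-G'_j)\le\delta/2 .
\end{equation}
It depends only on $\beta_1,\dots,\beta_j$. By Markov's inequality and a union bound, the probability that some $\mathcal E_j$ fails is $\OC(\Gamma^{6-A})$. The implied constant does not depend on $A$. We fix $A$ so that this probability is at most $1/(2\Gamma)$.

\medskip
\emph{Step 4: the next frequency misses the large coefficients.}
Let $S_j=\{\omega:r_j(\omega)>\delta\}$ and assume $\mathcal E_j$. The polynomial $K_{j_1}$ has degree less than $R'=2\Gamma^A2^t$. Choose a maximal subset $\omega_1,\dots,\omega_N$ of $S_j$ whose elements are at least $R'$ apart. The functions $e^{i\omega_lx}$ are orthogonal in $L^2(K_{j_1}dx)$. Each has inner product of modulus at least $\delta/2$ with $G_j'$ in that space. Bessel's inequality gives
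\begin{equation}
N\delta^2/4\le\Big(\int K_{j_1}\Big)\int K_{j_1}(G_j')^2\le\Gamma^{4A}\Lambda_j .
\end{equation}
Every element of $S_j$ is at distance less than $R'$ from some $\omega_l$. The difference set therefore satisfies
\begin{equation}
|S_j-S_j|\le4R'N^2\le\Gamma^{\OC(1)}2^{t+0.9(j-j_1)} .
\end{equation}
For $j_1\le j<n$ we have $d_{j+1}>d_{j_1}$, so $m_{j+1}>t+j-j_1$ by Eq.~\eqref{eq:dk}. Also, $\beta_{j+1}$ is independent of $S_j$ and $\mathcal E_j$. Consequently,
\begin{equation}
\Pr\big[\mathcal E_j\text{ holds and }\{\beta_{j+1},2\beta_{j+1}\}\cap(S_j-S_j)\ne\emptyset\big]\le\Gamma^{\OC(1)}2^{-0.1(j-j_1)} .
\end{equation}
Choose an integer $\ell=\OC(\log\Gamma)$ so that the sum of these bounds over $j\ge j_1+\ell$ is at most $1/(2\Gamma)$. Put $j_2=\min\{n,j_1+\ell\}$. With probability at least $1-1/\Gamma$, all the events $\mathcal E_j$ hold, and so does the following statement:
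\begin{equation}\label{eq:one}
\text{for all $j_2\le j<n$ and all $\omega$, at most one of the three arguments on the right of Eq.~\eqref{eq:rec} lies in $S_j$.}
\end{equation}

\medskip
\emph{Step 5: a single branch survives.}
Fix $\omega$ and expand $r_n(\omega)$ by Eq.~\eqref{eq:rec}. At each level, set aside the terms whose argument lies outside $S_j$, and expand only the remaining term, if there is one. Stop at level $j_2$. The terms set aside sum to at most $3n\delta$.

By Eq.~\eqref{eq:one}, at most one term remains. It collects the vectors $z$ with one particular tail $z^*=(z_{j_2+1},\dots,z_n)$, and it is at most $2^{-|z^*|}\int K_{j_2}\le2^{-|z^*|}\Gamma^{2A}$.

Let $w=\lceil\log(4\Gamma^{2A}/\ve^2)\rceil$, and let $Z$ consist of the vectors whose tail has more than $w$ non-zero entries. The remaining term contributes to the sum over $Z$ only if $|z^*|>w$. Hence, for every $\omega$,
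\begin{equation}
\sum_{z\in Z}2^{-|z|}\Delta(\omega-\bv\cdot z)\le3n\delta+\ve^2/4\le\ve^2/2 .
\end{equation}
By Eq.~\eqref{eq:red}, deleting the terms $z\in Z$ changes $f$ by at most $\ve$. In each of the other terms, the first $j_1$ qubits contribute a frequency of modulus at most $n^22^t$, and at most $\ell+w$ further qubits contribute. Now $\ell+w=\OC(\log\Gamma)$, with a constant independent of $C$. For $C$ large, all these frequencies lie in $\Omega(t,L)$. The orthogonal projection onto those modes therefore has error at most $\ve$. \hfill$\square$

\section{Reservoirs that read the input}\label{app:read}

\subsection{Proof of Theorem~\ref{thm:read}}

Write $m=m_k$ and $d^*=\max_{j\le k}d_j$. Discard the qubits above $k$, and every qubit $j$ with $d_{j-1}=0$ and $m_j=m_{j-1}$. By Eq.~\eqref{eq:def}, a qubit of the second kind changes neither the octave nor the deficit. Every other qubit increases $m_j-d_j$ by one. After relabelling the retained qubits as $1,\dots,r$, we have
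\begin{equation}\label{eq:bal}
m_j=j+d_j,\qquad r=m-d,
\end{equation}
where $d$ denotes the deficit $d_k$ in the statement. We may assume $r\ge1$, since otherwise $m=0$.

\medskip
\emph{Solving the subset-sum problem.}
Given an integer $s$, we list the solutions $c\in\{0,1\}^r$ of $\bv\cdot c=s$ by depth-first search, starting from $c_r$. For $j\ge1$, a tail $(c_{j+1},\dots,c_r)$ is extended only if
\begin{equation}\label{eq:test}
\Big|s-\sum_{i>j}\beta_ic_i\Big|\le n^22^{m_j}.
\end{equation}
Every tail of a solution passes this test.

Let $s=\bv\cdot b$ for a fixed string $b$. There are $2^{i-j-1}$ tails whose highest disagreement with $b$ is at position $i$. Conditioning on all frequencies except $\beta_i$ shows that each of them passes Eq.~\eqref{eq:test} with probability at most $3n^22^{m_j-m_i}$. By Eq.~\eqref{eq:bal}, the expected number of passing tails at level $j$ is at most
\begin{equation}
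1+\tfrac32n^2\sum_{i>j}2^{d_j-d_i}\le2n^32^{d^*}.
\end{equation}
Similarly, the expected number of solutions is at most $1+\sum_i2^{i-1-m_i}\le n$.

Call an attainable sum $s$ \emph{good} if it has at most $4n^2$ solutions and at most $8n^52^{d^*}$ passing tails in total. By Markov's inequality, $\bv\cdot b$ fails to be good with probability at most $1/(2n)$. So with probability at least $1-1/n$ over $\bv$, at least half of the strings $b$ have a good sum. The set $\mathcal A$ of good sums then satisfies $|\mathcal A|\ge2^r/(8n^2)$.

\medskip
\emph{The circuit.}
For $s\in\mathcal A$, let $b(s)$ be the first solution found. The search uses polynomial memory. If we stop it as soon as one of the two limits is exceeded, it becomes a reversible circuit of size $\poly(n,m)2^{d^*}$.

Compute $s=\bv\cdot b$ coherently, and set a flag if $s\in\mathcal A$ and $b=b(s)$. On the flagged branch, erase $b$ by recomputing it from $s$. Uncompute the workspace. The unnormalized state of this branch is
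\begin{equation}
2^{-r/2}\sum_{s\in\mathcal A}e^{isx}\ket s .
\end{equation}
Let $P$ be the power of two in $[6n^22^m,12n^22^m)$. Since $|s|\le n^22^m$, the sums are distinct modulo $P$. Apply the inverse Fourier transform over $\Z_P$ and measure. For the outcome $y=\lfloor Px/2\pi\rfloor$, all the phases $s(x-2\pi y/P)$ have modulus at most $\pi/3$. The probability of obtaining the flag and this outcome is therefore at least
\begin{equation}
\frac{(|\mathcal A|/2)^2}{2^rP}\ge\frac{2^{r-m}}{3072\,n^6}\ge\frac{2^{-d}}{2^{12}n^6}.
\end{equation}
The first $m$ bits of $y$ are the required digits. On the unflagged branch the circuit outputs an arbitrary string. \hfill$\square$

\subsection{Proofs of Corollaries~\ref{cor:size} and~\ref{cor:adv}}

Let $u(x)\in\{0,1\}^m$ be the first $m$ digits of $x/2\pi$. Suppose that a measurement returns a string $\hat u$ that equals $u(x)$ with probability at least $p$, for every $x$. We identify a function $\varphi:\{0,1\}^m\to[-1,1]$ with $\varphi(u(x))$. The function $f_\varphi(x)=\E[\varphi(\hat u)\,|\,x]$ belongs to $\FC_{\bv}$. If $\varphi$ is random and $\E\varphi(u)\varphi(u')=0$ for $u\ne u'$, only the correct outcome survives the average. Thus
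\begin{equation}\label{eq:corr}
\E_\varphi\langle f_\varphi,\varphi\rangle\ge p\,\E_\varphi\|\varphi\|^2 .
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
For the upper bound, apply Theorem~\ref{thm:sur} at accuracy $\ve/2$. The truncated predictions lie in the unit ball of a real space of dimension $|\Omega|$. This ball has an $\ve/2$-net of size at most $(6/\ve)^{|\Omega|}$.

For the lower bound, Theorem~\ref{thm:read} allows $m=t_\infty(L_-)$ and $p=4\ve$. Let $\varphi$ have independent uniform signs. By Eq.~\eqref{eq:corr}, $\langle f_\varphi,\varphi\rangle\ge2\ve$ with probability at least $2\ve$. In that event, some function $h$ of any $\ve$-cover satisfies $\langle h,\varphi\rangle\ge\ve$. We may assume that the functions of the cover take values in $[-1,1]$. For each fixed $h$, Hoeffding's inequality then gives $\Pr[\langle h,\varphi\rangle\ge\ve]\le\exp(-\ve^22^m/2)$. So the cover has at least $2\ve\exp(\ve^22^m/2)$ elements.
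\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adv}]
Theorem~\ref{thm:read} gives a polynomial-size circuit with $p=1/\poly(n)$. Put $\ve=p/8$.

(i) Take $\varphi(u)=(-1)^{v\cdot u}$ with $v$ uniform. Let $\Pi$ project onto a space $V$ that approximates all the $f_\varphi$ to within $\ve$. Then $\langle f_\varphi,\varphi\rangle\le\|\Pi\varphi\|+\ve$. The $2^m$ functions $\varphi$ are orthonormal, so $\E\|\Pi\varphi\|^2\le2^{-m}\dim V$. Equation~\eqref{eq:corr} now gives $\dim V\ge(p-\ve)^22^m$.

(ii) Let $p'$ be the given $m$-bit prime. For $1\le u<p'$, let $\varphi_0(u)=\pm1$ according to which half of its range contains the discrete logarithm of $u$. Set $\varphi_0(u)=0$ otherwise, so that $\|\varphi_0\|^2\ge1/2$. Shor's algorithm~\cite{shor} computes $\varphi_0$ with negligible error. Blum and Micali~\cite{bm} showed that predicting $\varphi_0$ with inverse-polynomial advantage suffices to compute discrete logarithms in polynomial time.

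By Eq.~\eqref{eq:corr}, some $\varphi(u)=\varphi_0(u)(-1)^{v\cdot u}$ satisfies $\langle f_\varphi,\varphi\rangle\ge p/2$. Add the reservoir that implements it to the family. Suppose that a classical function $h$, clipped to $[-1,1]$, is within $\ve$ of its prediction. Then $\langle h,\varphi\rangle\ge p/4$. Given $u$, draw $x$ with $u(x)=u$ and output a sign with mean $h(x)(-1)^{v\cdot u}$. This predicts $\varphi_0$ with advantage $\Omega(p)$, a contradiction. Constants are classically computable to any required precision, so the variance is $\Omega(\ve^2)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lwe}}\label{app:lwe}

\subsection{Setup}

We may assume that $t_2<m_n$, since otherwise Theorem~\ref{thm:sur} applies. Let $N(t)=\#\{k\ge1:m_k\le t\}$. Choose an integer $t'\in[t_1,t_2]$ that maximizes $N(t)-(1-\lambda/2)t$. Then
\begin{equation}
(1-\lambda/2)(t'-t_1)\le N(t')-N(t_1)\le(1-\lambda)(t_2-t_1),
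\end{equation}
so $t_2-t'\ge\lambda(t_2-t_1)/2$. Replace $t_1$ by $t'$ and $\lambda$ by $\lambda/2$. We now have $W:=t_2-t_1=\Omega(n^\xi)$ and
\begin{equation}\label{eq:sparse}
N(t)-N(t_1)\le(1-\lambda)(t-t_1)\qquad\text{for all }t\in[t_1,t_2].
\end{equation}
Call qubit $k$ \emph{low} if $m_k\le t_1$, \emph{middle} if $t_1<m_k\le t_2$, and \emph{upper} if $m_k>t_2$.

Set $\ve_1=\ve^2/(64n)$, $w=\lceil\log(1/\ve_1)\rceil$ and $B=1+(2n+1)^w$. Give the upper qubits free phases $\theta$. By Lemma~\ref{lem:par}, the mean output of the designed circuit is $F(x,\theta)=\sum_za_z(x)e^{iz\cdot\theta}$. Define
\begin{equation}
G(x,\theta)=F(x,\theta)-\sum_{|z|\le w}a_z(x)e^{iz\cdot\theta}.
\end{equation}
The following facts hold for arbitrary phases of the low and middle qubits.
\begin{enumerate}
\item[(a)] $G$ is the mean, in the state of those qubits, of a Hermitian operator of norm at most $B$. It is $B$-Lipschitz in each of the $n$ phases.
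\item[(b)] For uniform $\theta$, Eq.~\eqref{eq:par} gives $\E_\theta G^2\le2^{-w}\le\ve_1$.
\item[(c)] $G$ can be estimated to any inverse quasi-polynomial accuracy in quasi-polynomial quantum time. Indeed, $F$ is estimated by running the circuit, and $a_z=\E_\theta[Fe^{-iz\cdot\theta}]$ by running it with random phases.
\end{enumerate}
Our aim is to prove that
\begin{equation}\label{eq:goal}
\E\,G(x,\bv_{\rm up}x)^2\le6\ve_1,
\end{equation}
where the average is over $x$, $\bv$ and the randomness of the designer.

Let $c_1=0.01\min\{\lambda,\sigma\}$, with $\sigma$ from Lemma~\ref{lem:mom}, and let $\gamma=c_1/18$. For a large constant $C_1$, set
\begin{equation}
g=\lceil\log(C_1B^2n^2m_n/\ve_1)\rceil,\quad h=\lceil g/\gamma\rceil,\quad q=2^{g+h},\quad r=\Big\lfloor\frac W{g+h}\Big\rfloor,\quad Q=2^{t_2}.
\end{equation}
Both $g$ and $h$ are polylogarithmic in $n$. We use LWE with dimension $\kappa=\lfloor n^{\xi/2}\rfloor$, noise rate $\alpha=1/q$ and a prime $p\in(q^2,2q^2)$. These parameters satisfy the conditions of Assumption~\ref{ass}. Finally, let
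\begin{equation}
J=\Big\{j=\sum_{i=0}^{r-1}j_iq^i:\ 0\le j_i<2^h\Big\}.
\end{equation}
Every $j\in J$ is less than $2^{W-g}$, and $|J|=2^{hr}\ge2^{(1-2\gamma)W}$ for large $n$. For independent uniform vectors $s_0,\dots,s_{r-1}\in\Z_p^\kappa$, define the hash $H(j)=\sum_ij_is_i\in\Z_p^\kappa$.

\subsection{Decoupling the bottleneck}

Let $\rho(j)$ be the state of the middle qubits at the input $2\pi j/Q$.

\begin{lemma}[Decoupling]\label{lem:dec}
Let $j\in J$ and $u\in\Z_p^\kappa$ be uniform and independent. On average over $H$ and the middle frequencies,
\begin{equation}\label{eq:dec}
\sup_{(O_u)}\Big|\E_j\big(\Tr[O_{H(j)}\rho(j)]\big)^2-\E_{j,u}\big(\Tr[O_u\rho(j)]\big)^2\Big|\le2^{-\Omega(W)},
\end{equation}
where the supremum is over all families of Hermitian operators of norm at most one.
\end{lemma}

\begin{proof}
Give $L^2(J)$ the uniform probability measure. Give the operators on the middle qubits the Hilbert--Schmidt norm, normalized so that the identity has norm one. Define $(\Phi O)(j)=\Tr[O\rho(j)]$. Let $M_u$ be multiplication by $\mathbf 1[H(j)=u]-p^{-\kappa}$. The difference in Eq.~\eqref{eq:dec} equals $\sum_u\langle\Phi O_u,M_u\Phi O_u\rangle$, so the supremum is at most $p^\kappa\,\E_u\|\Phi^*M_u\Phi\|$.

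The operator $\Ks=\Phi\Phi^*$ has kernel $K(j-j')$, where
\begin{equation}
K(v)=\prod_{k\text{ middle}}\big(1+\cos(2\pi\beta_kv/Q)\big).
\end{equation}
Since $\Phi^*M_u\Phi$ is self-adjoint and $\|M_u\|\le1$,
\begin{equation}\label{eq:cube}
\|\Phi^*M_u\Phi\|^3=\|\Phi^*M_u\Ks M_u\Ks M_u\Phi\|\le\|\Ks\|\,\|\Ks M_u\Ks\| .
\end{equation}

\emph{Moments of the kernel.}
Only integers with $|v|<2^{W-g}$ occur, and these satisfy $|2\pi v/Q|\le x_0$. Let $N_v$ be the number of middle qubits frozen at $2\pi v/Q$. For $v\neq0$, such a qubit has $m_k<t_2-\log|v|+\log(T_0n)$. By Eq.~\eqref{eq:sparse},
\begin{equation}\label{eq:Nv}
2^{N_v}\le T_0n\Big(\frac{2^W}{\max\{1,|v|\}}\Big)^{1-\lambda},\qquad\text{so}\qquad\sum_{|v|\le V}2^{N_v}=\OC(n)\,2^W\big(V/2^W\big)^\lambda\quad(V\ge1).
\end{equation}
There are at most $W$ middle qubits. Lemma~\ref{lem:mom} therefore gives $\E K(v)\le e2^{N_v}$ and $\E K(v)^{1+\sigma}\le2^{(1+\sigma)N_v}2^{0.45\sigma W}$.

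Split $K=K_1+K_2$, where $K_1=K\,\mathbf 1[K\le2^{0.47W}]$. For $|v|\le2^{0.99W}$ we use $K_2\le K$. For larger $|v|$ we have $2^{N_v}\le T_0n2^{0.01W}$, and hence
\begin{equation}
\E K_2(v)\le2^{-0.47\sigma W}\,\E K(v)^{1+\sigma}\le T_0n\,2^{N_v}2^{-0.01\sigma W}.
\end{equation}
Summing with Eq.~\eqref{eq:Nv} gives $\E\sum_vK(v)=\OC(n)2^W$ and $\E\sum_vK_2(v)=\OC(n^2)2^{(1-c_1)W}$. So, except with probability $\OC(n^2)2^{-\gamma W}$,
\begin{equation}\label{eq:schur}
\frac1{|J|}\sum_vK(v)\le2^{3\gamma W},\qquad\frac1{|J|}\sum_vK_2(v)\le2^{(3\gamma-c_1)W}.
\end{equation}
The left-hand side of Eq.~\eqref{eq:dec} is at most one, so the exceptional event contributes $2^{-\Omega(W)}$. Fix middle frequencies that satisfy Eq.~\eqref{eq:schur}, and let $\Ks_1,\Ks_2$ be the operators with kernels $K_1,K_2$. These kernels are symmetric and non-negative. By the Schur test, $\|\Ks\|,\|\Ks_1\|\le2^{3\gamma W}$ and $\|\Ks_2\|\le2^{(3\gamma-c_1)W}$.

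\emph{Averaging over the hash.}
Since $2^h<p$, distinct $j,j'\in J$ have $H(j)=H(j')$ with probability $p^{-\kappa}$. For uniform $u$, the variables $M_u(j)$ are therefore centred and uncorrelated, with variance at most one. It follows that
\begin{equation}
\E_{H,u}\|\Ks_1M_u\Ks_1\|_{\rm HS}^2\le\frac1{|J|}\E_{j'}\big(\E_jK_1(j-j')^2\big)^2\le\frac{(2^{0.47W}2^{3\gamma W})^2}{|J|}\le2^{(8\gamma-0.06)W}.
\end{equation}
Insert $\Ks M_u\Ks=\Ks_2M_u\Ks+\Ks_1M_u\Ks_2+\Ks_1M_u\Ks_1$ into Eq.~\eqref{eq:cube}. This gives
\begin{equation}
\E_{H,u}\|\Phi^*M_u\Phi\|^3\le2^{3\gamma W}\big(2\cdot2^{(6\gamma-c_1)W}+2^{(4\gamma-0.03)W}\big)\le3\cdot2^{-c_1W/2}.
\end{equation}
The lemma follows from Jensen's inequality, because $p^\kappa=2^{o(W)}$.
\end{proof}

\subsection{The hybrid argument}

We generate the uniform input as $x=y+2\pi j/Q$, where $y\in[0,2\pi)$ and $j\in J$ are uniform and independent.

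For an upper qubit, $\chi_k=(\beta_k\bmod Q)/Q$ is a uniform fraction with $t_2$ bits, because $Q$ divides $|I_k|$. We generate $\beta_k$ from independent uniform numbers $v_{k,0},\dots,v_{k,r-1}\in[0,1)$ as follows. The first $r$ base-$q$ digits of $\chi_k$ are $\lfloor qv_{k,i}\rfloor$, and its remaining bits are uniform. Then $\beta_k$ is drawn uniformly from the elements of $I_k$ with this residue. The fractional part of $q^i\chi_k$ is within $1/q$ of $v_{k,i}$. Hence the phase of the qubit is $\beta_ky+2\pi\chi_kj$, and
\begin{equation}\label{eq:digits}
\chi_kj\equiv\sum_ij_iv_{k,i}\pmod1\qquad\text{up to an error of at most }r2^{-g}.
\end{equation}
We change this experiment in five steps. For large $n$, each step changes $\E G^2$ by at most $\ve_1$.
\begin{enumerate}
\item Replace $v_{k,i}$ by $b_k\cdot s_i/p+e_{k,i}\bmod1$, with uniform $b_k\in\Z_p^\kappa$ and independent LWE errors $e_{k,i}$. We do this for one index $i$ at a time. Given challenge samples for that index, a distinguisher generates all other variables itself, runs the designer and estimates $G^2$ by fact (c). It accepts with probability close to $G^2/B^2$. A total change larger than $\ve_1$ would give an advantage of $\Omega(\ve_1/(rB^2))$ for some $i$, contradicting Assumption~\ref{ass}.

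\item Evaluate the low qubits at $y$ instead of $x$. Replace the upper phases by $\theta_k(H(j))$, where
\begin{equation}
\theta_k(u)=\beta_ky+2\pi\,b_k\cdot u/p .
\end{equation}
Each low phase changes by at most $2\pi n2^{t_1}2^{W-g}/Q=2\pi n2^{-g}$. By Eq.~\eqref{eq:digits} and $\E|e_{k,i}|\le1/q$, each upper phase changes by at most $4\pi r2^{-g}$ on average, modulo $2\pi$. By fact (a), $\E G^2$ changes by $\OC(B^2n^2m_n2^{-g})$, which is at most $\ve_1$ for large $C_1$.

\item Replace $\theta_k(H(j))$ by $\theta_k(u)$, for an independent uniform $u\in\Z_p^\kappa$. Condition on all variables except $j$ and $u$. By fact (a), the value of $G$ at the phases $\theta(u)$ is $B\Tr[O_u\rho(j)]$, where $O_u$ is a Hermitian contraction that does not depend on $j$. It absorbs the low qubits and the rotation of the middle qubits by $y$. By Lemma~\ref{lem:dec}, the change is at most $B^22^{-\Omega(W)}\le\ve_1$.

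\item Add $2\pi e_k$ to each upper phase, with fresh LWE errors $e_k$. By fact (a), the change is $\OC(B^2n/q)\le\ve_1$.

\item Replace $b_k\cdot u/p+e_k$ by independent uniform numbers. The secret $u$ occurs nowhere else in the experiment. Assumption~\ref{ass} therefore applies as in the first step.
\end{enumerate}
In the last experiment, the upper phases are uniform and independent of everything else. Fact (b) gives $\E G^2\le\ve_1$ there, which proves Eq.~\eqref{eq:goal}.

By Markov's inequality, with probability at least $1-1/(2n)$ the prediction is within $\ve/2$ of
\begin{equation}
\sum_{|z|\le w}a_z(x)e^{i(\bv_{\rm up}\cdot z)x}.
\end{equation}
This sum has fewer than $B$ terms. Each $a_z$ is the mean of a contraction in the encoding formed by the qubits with $m_k\le t_2$. Apply Theorem~\ref{thm:sur} to that encoding at accuracy $\ve/(2B)$. With probability at least $1-1/(2n)$, all the $a_z$ can be truncated at a total cost of at most $\ve/2$. The remaining frequencies lie in $\Omega(t_0,L)$, with
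\begin{equation}
L=C\log(2nB/\ve)+w=\OC(\log^2(n/\ve)).
\end{equation}
This completes the proof. \hfill$\square$

\end{document}
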